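# Inconsistency of closed-form estimation of fully visible Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching estimates a continuous exponential family consistently by a formula in sample averages. For Boltzmann machines, the practical closed-form estimators are approximations, while pseudolikelihood is consistent but iterative. We prove that this situation is unavoidable, assuming that quadratic residuosity is hard. Every numerically stable estimator computed in polynomial time from sample averages has a worst-case asymptotic bias bounded below by a constant independent of the dimension. The averaged functions may be chosen freely, and the averages may be nested to any fixed depth. The result holds as soon as the total weight at a unit may exceed one.

## 1 Introduction

Let $\mathbf x\in\{-1,+1\}^n$ follow a Boltzmann machine without hidden units (Ackley et al., 1985),

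$$P_\theta(\mathbf x)=\frac1{Z(\theta)}\exp\Big(\frac12\mathbf x^T\mathbf M\mathbf x+\mathbf b^T\mathbf x\Big),\qquad\theta=(\mathbf M,\mathbf b),\tag1$$

where $\mathbf M$ is symmetric with zero diagonal. Denote by $\Theta_w$ the set of parameters whose *width* $\max_i(|b_i|+\sum_j|m_{ij}|)$ is less than $w$.

For continuous exponential families, score matching removes the intractable constant $Z$ at little cost: one computes some sample averages and solves a linear system (Hyvärinen, 2005, 2007). Many formulas have been proposed to play this role for (1). They include linear response (Kappen and Rodríguez, 1998) and its TAP, small-correlation and Bethe refinements (Tanaka, 1998; Sessak and Monasson, 2009; Ricci-Tersenghi, 2012). All are approximations. Hyvärinen (2006) proved that pseudolikelihood (Besag, 1975) is consistent, but its maximization returns to the data again and again. This leaves the question of whether any usable closed-form estimator is consistent.

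The closest negative results are those of Bresler et al. (2014) and Montanari (2015), who proved that recovering the parameters of a binary graphical model from its *sufficient* statistics is hard. They do not answer the question, because a formula may use other statistics. Indeed, Jayakumar et al. (2026) showed that higher-order moments permit efficient approximate recovery at any bounded width. Limits on non-adaptive averaging are also known in learning theory (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Those limits are information-theoretic, whereas for (1) the first two moments already contain all the information.

We show that the answer is negative for every $w>1$, under a standard cryptographic assumption. The result covers statistics of any order, and any fixed number of corrections computed from the data.

## 2 Closed-form estimators of the model

It is enough to consider the single weight $m_{12}$. Writing $\hat E$ for the sample average, an *$r$-pass estimator* computes

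$$\mathbf a_j=\hat E\,\mathbf f_j(\mathbf x;\mathbf a_1,\dots,\mathbf a_{j-1})\quad(j=1,\dots,r),\qquad\hat m_{12}=g(\mathbf a_1,\dots,\mathbf a_r).\tag2$$

A *$\tau$-run* at $\theta$ is a sequence $\mathbf a_1,\dots,\mathbf a_r$ in which each coordinate of $\mathbf a_j$ is within $\tau$ of that of $E_\theta\mathbf f_j(\mathbf x;\mathbf a_1,\dots,\mathbf a_{j-1})$. Its output is the value of $g$. This is the statistical query model of Kearns (1998), with $r$ rounds.

Let $k$ be a positive integer. We call a sequence of such estimators, indexed by $n$, a *closed form of order $k$ on $\Theta_w$* if the following hold for large $n$.

1. *Size.* Each $\mathbf f_j$ has at most $n^k$ coordinates, with values in $[-1,1]$.
2. *Stability.* For $\theta\in\Theta_w$ and $\tau\le n^{-k}$, the output of any $\tau$-run is within $n^k\tau$ of that of the $0$-run.
3. *Computability.* For each constant $c$, Boolean circuits of polynomial size compute $\mathbf f_j$ and $g$ to within $n^{-c}$, at all arguments that occur in such runs and have at most $n^c$ binary digits per coordinate. The degree of this polynomial need not be related to $k$.

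The empirical distribution converges almost surely in total variation. By stability, $\hat m_{12}$ therefore converges to the output of the $0$-run. The distance of this limit from $m_{12}$ is the *asymptotic bias*, and consistency means that it vanishes.

For example, linear response returns $-(\mathbf C^{-1})_{12}$, where $\mathbf C$ is the covariance matrix. Conditioning on all units but one gives

$$\operatorname{Var}_\theta(\mathbf q^T\mathbf x)\ge\max_iq_i^2/\cosh^2w,\tag3$$

so this is a one-pass closed form of bounded order.

Some stability condition is necessary. For any fixed values $\mathbf z$ of the other units,

$$m_{12}=\frac14\log\frac{P(+,+,\mathbf z)P(-,-,\mathbf z)}{P(+,-,\mathbf z)P(-,+,\mathbf z)}.$$

Inserting frequencies gives a consistent formula, but it needs exponentially many observations.

A computational assumption is also necessary, since maximum likelihood is a function of the first two moments. We use that of Goldwasser and Micali (1984), in its usual form for Blum integers.

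**Assumption (quadratic residuosity).** *Let $N$ be the product of two distinct random $V$-bit primes congruent to $3$ modulo $4$, and let $\kappa$ be uniform in $\mathbb Z_N^*$. For every family of polynomial-size circuits, the advantage in distinguishing $(N,\kappa^2)$ from $(N,-\kappa^2)$ tends to zero as $V\to\infty$.*

Three elementary facts about such $N$ will be needed. The number $-1$ is a non-residue with Jacobi symbol $+1$. Squaring permutes the residues. Every residue has exactly one square root in $(0,N/2)$ with Jacobi symbol $+1$, which we call its *canonical root*.

## 3 Hiding a weight from sample averages

We first work in a larger model. Each unit $y_i$ has a noisy copy $v_i$, and the distribution may contain an arbitrary factor depending on $\mathbf v$. Section 4 will return to the model (1).

A weight between $y$ and $y'$ multiplies the distribution by $1+tyy'$. A further factor $1-tyy'$ would cancel it. We construct functions $Y,Y'$ of $\mathbf v$ that sample averages cannot tell from $y,y'$, and use $1-tYY'$ instead. These proxies rely on neighbours at unknown locations. One pass may reveal the locations, so we hide the weights to those neighbours in the same way, recursively.

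Fix $\gamma>0$ and integers $h\ge2$, $K=2h-1$ and $L\ge K$. Put

$$\rho=\tanh\gamma,\quad B_0=64K/\rho,\quad B_j=B_{j-1}^{6K},\quad t_j=B_{j-1}^{-3},\quad\eta=(K^2/L)^{h/2}.\tag4$$

Take two complete trees of height $r$ in which every inner node has children $0,\dots,L$. Each of the $V=2(L+1)^r$ leaves carries a pair $(y_i,v_i)\in\{-1,+1\}^2$. The *head* of a node is the variable $y_i$ reached by always descending to child $0$. The heads of the two trees are $y_1$ and $y_2$.

Each inner node receives an independent *key* $A$, which is a uniformly random $K$-subset of $\{1,\dots,L\}$. We then make the two trees children $0$ and $1$ of a top node of height $r+1$, whose key is $A=\{1\}$.

For every node we define a distribution $\pi$ of the pairs below it. For every node except the top one we also define a *proxy* $Y$, which is a function of $\mathbf v$. At a leaf,

$$\pi(y,v)=(1+\rho yv)/4,\qquad Y=v/\rho.$$

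At a node of height $j\ge1$, write $t=t_j$, and let $\pi_l$, $y^l$, $Y_l$ be the distribution, head and proxy of child $l$. For $\xi=\pm1$ put

$$q_\xi=\frac{1+\xi Y_0}2,\qquad p_\xi=\prod_{l\in A}\frac{1-t\xi Y_l}{1-t^2},\qquad\nu=\sum_\xi q_\xi p_\xi,\tag5$$

and define

$$\pi=\nu\prod_{l\in A}(1+ty^0y^l)\prod_l\pi_l.\tag6$$

We write $\pi[f]$ for the expectation of $f$ under $\pi$. With $\lambda_l=\pi_l[Y_l^2]$, the proxy is

$$Y=\frac1\nu\sum_\xi q_\xi p_\xi\operatorname{Maj}\big((u_l)_{l\in A}\big),\qquad u_l=\frac{(1-t^4)Y_l/t+(\lambda_l-t^2)\xi}{1-\lambda_lt^2}.\tag7$$

Here $\operatorname{Maj}$ is the multilinear polynomial that equals the majority on $\{-1,+1\}^K$. Its use for suppressing errors is familiar from robust polynomials (Buhrman et al., 2007).

**Proposition 1** *For all keys, each $\pi$ is a probability distribution invariant under reversal of all signs, and $1/2\le\nu\le2$. At a node of height $j\le r$ with head $y$, the proxy is odd, $|Y|\le B_j$, and $E_\pi\{Y\mid y\}=y$. If $1\le j\le r$ and the keys below the node are fixed, then for every $f$ with $|f|\le1$ that does not depend on the node's key $A$,*

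$$E_A\big|\pi[f\cdot(Y-y)]\big|\le B_j\eta.\tag8$$

*Proof:* The statements about leaves are immediate. Assume them for the children, and put $B=B_{j-1}\ge64K$.

Each factor of $p_\xi$ is within $2/B^2$ of one, so $|p_\xi-1|\le4K/B^2$. Since $\sum_\xi q_\xi=1$ and $\sum_\xi|q_\xi|\le B$, we get

$$|\nu-1|\le4K/B\le1/16.\tag9$$

Also $|u_l|\le2B^4$, and multilinear interpolation gives $|\operatorname{Maj}(u)|\le\prod_{l\in A}\max(1,|u_l|)\le B^{5K}$. Thus $|Y|\le4B^{5K+1}\le B_j$. Reversing all signs together with $\xi$ preserves $q_\xi$ and $p_\xi$ and negates $u_l$. Hence $\pi$ is even and $Y$ is odd.

Now fix $\xi$ and the variables of child $0$, whose head is $y^0=y$. For $l\ge1$ let

$$\beta_l=\frac{(1+tyy^l)(1-t\xi Y_l)}{1-t^2}.$$

Odd functions have mean zero under $\pi_l$, and $\pi_l[y^lY_l]=1$. Therefore

$$\pi_l[\beta_l]=\frac{1-t^2y\xi}{1-t^2},\qquad\pi_l[\beta_lY_l]=\frac{t(y-\lambda_l\xi)}{1-t^2}.\tag{10}$$

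The total mass of $\pi$ is $\sum_\xi\pi_0\big[q_\xi\prod_{l\in A}\pi_l[\beta_l]\big]$. This equals one, because $E_{\pi_0}\{q_\xi\mid y\}$ is the indicator of $\xi=y$. Substituting (10) into the definition of $u_l$ gives

$$\pi_l[\beta_l(u_l-y)]=0.\tag{11}$$

By (6) and (7), the signed measure $(Y-y)\pi$ has density $\sum_\xi q_\xi\Psi_A$ with respect to $\prod_l\pi_l$, where

$$\Psi_A=\big(\operatorname{Maj}((u_l)_{l\in A})-y\big)\prod_{l\in A}\beta_l.$$

The majority remains $y$ when fewer than $h$ entries of $(y,\dots,y)$ are reversed. So when $\operatorname{Maj}(u)-y$ is expanded in the variables $u_l-y$, every monomial has degree at least $h$. By (11), every resulting term of $\Psi_A$ has mean-zero factors belonging to at least $h$ different children.

Consequently $\Psi_A$ is orthogonal, in $L^2(\prod_{l\ge1}\pi_l)$, to every function of fewer than $h$ children. Orthogonality to constants proves $E_\pi\{Y\mid y\}=y$. Moreover, $\langle\Psi_A,\Psi_{A'}\rangle=0$ unless $|A\cap A'|\ge h$. For independent keys this has probability at most $\binom Kh(K/L)^h\le\eta^2$.

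Let $\epsilon_A$ be the sign of $\langle f,\Psi_A\rangle$. Since $|\Psi_A|\le4B^{5K}$,

$$E_A|\langle f,\Psi_A\rangle|=\langle f,E_A\epsilon_A\Psi_A\rangle\le\big(E_{A,A'}|\langle\Psi_A,\Psi_{A'}\rangle|\big)^{1/2}\le4B^{5K}\eta.$$

Multiplying by $|q_\xi|$, summing over $\xi$ and averaging over child $0$ gives (8). ∎

Let $P_j$ be the product of the distributions of all nodes of height $j$. It depends only on keys of height at most $j$, and it has the form

$$P_j(\mathbf y,\mathbf v)\propto\exp\Big(\gamma\mathbf y^T\mathbf v+\frac12\mathbf y^T\mathbf J\mathbf y\Big)\prod\nu(\mathbf v).\tag{12}$$

The product is over nodes of heights $1,\dots,j$. Each such node, of height $i$ say, contributes the weight $\operatorname{artanh}t_i$ between $y^0$ and each $y^l$ with $l\in A$. The absolute row sums of $\mathbf J$ are at most $2K\sum_it_i<1/2$, and

$$J_{12}=0\ \text{ in }P_r,\qquad J_{12}\ge t_{r+1}\ \text{ in }P_{r+1}.\tag{13}$$

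By induction, the factor $\nu$ and the proxy of a node involve only leaves connected to its head through $\mathbf J$. So $P_j$ is a product over components of at most $2(K+1)^r$ leaves. Up to relabelling, the law of a component, and likewise each factor $\nu$, depends only on its height.

**Proposition 2** *Let $1\le j\le j'\le r+1$. Suppose that $|f(\mathbf y,\mathbf v)|\le1$ and that $f$ depends on no keys of height $j$ or more. Then, on average over the keys,*

$$E\big|P_{j'}[f]-P_j[f]\big|\le2(K+1)VB_r\eta.\tag{14}$$

*Proof:* For $j\le i<j'$, we pass from $P_i$ to $P_{i+1}$ one node of height $i+1$ at a time. There are at most $V$ such steps in all.

At one step, the distribution is multiplied by $\Phi=\nu\prod_{l\in A}(1+ty^0y^l)$. This is multilinear in at most $K+1$ proxies. The derivation of (9) shows that $|\Phi|\le2$ whenever these arguments lie in $[-B_i,B_i]$. If every $Y_l$ is replaced by $y^l$, then $\Phi=1$.

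Make these replacements one at a time. Replacing $Y_l$ changes $\Phi$ by $Y_l-y^l$ times a coefficient that is bounded by $2$ and does not involve $Y_l$. Fix all keys except that of child $l$, multiply this coefficient by $f$, and integrate out all variables outside child $l$. The result is bounded by $2$ and does not depend on the remaining key. By (8), the expected absolute change is at most $2B_i\eta$. Summing proves (14). ∎

## 4 Inconsistency proof

It remains to produce the factor $\prod\nu$ inside a fully visible machine of bounded width, without letting the additional units reveal the keys.

We first represent a circuit by a machine. Using the two phases of a gadget as a bit is an established technique (Sly, 2010; Galanis et al., 2024). Risteski and Vuong (2026) combined Ising models with cryptography to prove that learning to sample is hard.

**Proposition 3** *For $w>1$ there is $\gamma>0$ such that the following holds for large $\Lambda$. Let $\Gamma$ be a satisfiable circuit of AND and NOT gates with $\Lambda$ wires, whose inputs include $v_1,\dots,v_V$. Let $\mathbf J$ be a symmetric $V\times V$ matrix with zero diagonal and absolute row sums at most $1/2$. There is a machine $\theta\in\Theta_w$ on $V+\Lambda^{17}$ units, whose first $V$ units $\mathbf y$ have weights $\mathbf J$ among them, such that for $|f|\le1$,*

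$$\Big|E_\theta f-\frac{Q[fe^R]}{Q[e^R]}\Big|\le2^{-\Lambda}.\tag{15}$$

*Under $Q$, one draws $\mathbf y$ and an accepting assignment $\mathbf s$ of the wires with probability proportional to $\exp(\gamma\mathbf y^T\mathbf v+\frac12\mathbf y^T\mathbf J\mathbf y)$. The remaining units are then drawn from a law determined by $\mathbf s$. This law and the function $R$ do not depend on $\mathbf J$. They can be sampled and evaluated to accuracy $2^{-\Lambda}$ by polynomial-size circuits, and $|R|\le1$ on the support of $Q$.*

*Proof:* For bits in $\{0,1\}$, the polynomial $ab-2ac-2bc+3c$ is zero if $c=ab$ and at least one otherwise. NOT gates and the output have similar penalties. Their sum, written in signs, is a multilinear quadratic $\mathcal E(\mathbf s)$ which is zero on accepting assignments and at least one elsewhere.

Fix $1<\beta<w$, let $\mu>0$ solve $\mu=\tanh\beta\mu$, and put $\gamma=\mu/2$. Give each wire $a$ a block of $D=\Lambda^{16}$ units with mean $\bar x_a$, numbering the wires so that wire $i$ is $v_i$ for $i\le V$. Define the machine by the exponent

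$$\frac{\beta D}2\sum_a\bar x_a^2-\Lambda^2\mathcal E(\bar{\mathbf x}/\mu)+\frac\gamma\mu\sum_{i\le V}y_i\bar x_i+\frac12\mathbf y^T\mathbf J\mathbf y.\tag{16}$$

The total weight is at most $\beta+O(\Lambda^3/D)$ at a block unit and at most one at $y_i$. So $\theta\in\Theta_w$.

Under the first term alone, the blocks are independent Curie–Weiss models. Call a block *typical with sign $s$* if $|\bar x_a/\mu-s|\le D^{-1/4}$. The sum of $\beta u^2/2$ and the entropy of a sign with mean $u$ has nondegenerate global maxima at $\pm\mu$. Counting configurations with each mean shows that a block is atypical with probability at most $e^{-c\sqrt D}$, for some $c>0$. The two typical signs are equally likely.

Integrate the exponential of the other three terms against this product law, and sum over $\mathbf y$.

- Configurations with typical blocks and accepting signs contribute at least $3^{-\Lambda}e^{-\Lambda-1}$.
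- Those with typical blocks and other signs contribute at most $e^{-\Lambda^2+O(\Lambda)}$.
- The rest contribute at most $e^{O(\Lambda^3)-c\Lambda^8}$.

Thus the first kind has probability $1-o(2^{-\Lambda})$ under $\theta$.

Under $Q$, draw the blocks independently from the Curie–Weiss law conditioned to be typical with the signs $\mathbf s$. This only requires drawing each mean from an explicit table and permuting the units at random. Conditioned on the first kind of configuration, $P_\theta$ is proportional to $Qe^R$, where

$$R=-\Lambda^2\mathcal E(\bar{\mathbf x}/\mu)+\gamma\sum_iy_i(\bar x_i/\mu-v_i)=O(\Lambda^3D^{-1/4})=O(1/\Lambda).$$

This gives (15). ∎

We can now prove the main result.

**Theorem 1** *Assume quadratic residuosity, and let $w>1$. There is $C=C(w)$ such that, for all fixed $k$ and $r$, every $r$-pass closed form of order $k$ on $\Theta_w$ has asymptotic bias at least*

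$$(Ckr)^{-(Ckr)^r}\tag{17}$$

*at some $\theta\in\Theta_w$, for all sufficiently large $n$. The same holds for $r=r(n)$ as long as $(Ckr)^{r+1}\le\sqrt{\log n}$.*

*Proof:* We turn an estimator with smaller bias into a test of residuosity.

*Parameters.* The machine built below has at most $V^{C_1}$ units, for an absolute integer $C_1\ge2$. We pad it to $n$ units with independent uniform signs. Take $\gamma$ from Proposition 3, and set

$$L+1=\big\lfloor(n^{1/C_1}/2)^{1/r}\big\rfloor,\qquad h=8C_1r(2k+4),\qquad t=t_{r+1}=B_0^{-3(6K)^r}.$$

If $C$ is large enough, then $t/4$ exceeds (17). The condition on $r$ gives $B_r\le1/t=n^{o(1)}$ and $(K+1)^r\le\sqrt{\log n}$. For large $n$ we also have $L\ge n^{1/(2C_1r)}$ and $K^2\le\sqrt L$. Therefore

$$n^{1/(2C_1)}\le V\le n^{1/C_1},\qquad\eta\le L^{-h/4}\le n^{-2k-4},$$

and the bound (14) is at most $\delta=n^{-2k-3}$.

Suppose that the bias is at most $t/4$ throughout $\Theta_w$ for infinitely many $n$. The test receives $(N,\zeta)$ with $\zeta=\pm\kappa^2$. It draws the keys and a uniform $j^*\in\{r,r+1\}$.

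*Equations.* For each factor $\nu$ of $P_{j^*}$, introduce a nonnegative integer of $V+1$ bits and require it to be smaller than $\lfloor2^V\nu(\mathbf v)\rfloor$. Each threshold is given by a table with $n^{o(1)}$ entries. So a circuit with at most $S=V^3$ wires besides $\mathbf v$ checks all the requirements.

Identify signs with bits. After padding with wires forced to zero, the gates and the output condition form at most $S$ quadratic equations over $\mathbb F_2$, in $\mathbf v$ and the wire values $\mathbf z\in\mathbb F_2^S$. Let $\mathcal S(\mathbf v)$ be the set of solutions $\mathbf z$. Its size is proportional to $\prod\nu(\mathbf v)$, up to relative error $O(V2^{-V})$.

Draw a uniformly random affine map $H:\mathbb F_2^{2S}\to\mathbb F_2^S$. It is onto except with probability $2^{-S}$, in which case the test answers arbitrarily. Substituting $\mathbf z=H(\mathbf d)$ gives equations

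$$\sum_\alpha e_{i\alpha}\,\alpha(\mathbf v,\mathbf d)=0\pmod2,\tag{18}$$

where $\alpha$ runs over all monomials of degree at most two and $e_{i\alpha}\in\{0,1\}$. We add trivial equations so that there are exactly $S$.

*Encryption.* We encrypt the coefficients as in Goldwasser and Micali (1984), and use square roots to certify parities, as in Brassard et al. (1988). Draw independent uniform residues $\kappa_{i\alpha}$ and put

$$c_{i\alpha}=\zeta^{e_{i\alpha}}\kappa_{i\alpha}^2\bmod N.$$

Let $\Gamma$ accept $(\mathbf v,\mathbf d,\sigma_1,\dots,\sigma_S)$ when each $\sigma_i$ is the canonical root of

$$\prod_{\alpha:\ \alpha(\mathbf v,\mathbf d)=1}c_{i\alpha}.\tag{19}$$

This circuit needs only multiplications, comparisons and Jacobi symbols. It is built from $N$ and the $c_{i\alpha}$ alone. Its size is a fixed polynomial in $V$, which determines $C_1$ through Proposition 3.

If (18) holds, then (19) has the form $\zeta^{2p}(\prod\kappa_{i\alpha})^2$. Its canonical root is then one of $\pm\zeta^p\prod\kappa_{i\alpha}$. The test can compute this root whether or not $\zeta$ is a residue.

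*The test.* An observation $\mathbf x$ is generated as follows.

1. Draw $(\mathbf y,\mathbf v)$ from $P_{j^*}$.
2. Draw $\mathbf z$ uniformly from $\mathcal S(\mathbf v)$, and $\mathbf d$ uniformly from $H^{-1}(\mathbf z)$.
3. Compute the roots and the wires of $\Gamma$, and draw the remaining units as in Proposition 3.

All this can be done in polynomial size with total variation error $n^{-\omega(1)}$. Indeed, the tables of the thresholds and of the components of $P_{j^*}$ have $n^{o(1)}$ entries and can be built into the test.

Evaluate $\mathbf f_j$ and $g$ by their circuits of accuracy $\delta$, clipping $\mathbf f_j$ to $[-1,1]$. In pass $j$, generate $\delta^{-2}$ fresh observations and compute $\hat E[fe^R]/\hat E[e^R]$ for each coordinate $f$ of $\mathbf f_j$. Since $|R|\le1$, this ratio is within $O(\delta)$ of its population value in mean.

Let $\tau$ be a power of two in $[n^{-k-1},2n^{-k-1}]$. Round each ratio down to the grid $\tau(\mathbb Z+U)$, where $U$ is a fresh uniform $n$-bit fraction, and use the rounded numbers as $\mathbf a_j$. After the last pass, guess $j^*=r+1$ if the output is at least $t/2$, and $j^*=r$ otherwise. The test answers "non-residue" when this guess is correct.

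*If $\zeta$ is a non-residue.* The product (19) has a root exactly when the corresponding equation (18) holds. Thus $\Gamma$ has exactly $2^S|\mathcal S(\mathbf v)|$ accepting assignments for each $\mathbf v$.

Apply Proposition 3 to $\Gamma$ and the matrix $\mathbf J$ of $P_{j^*}$, obtaining $\theta\in\Theta_w$. By (12), the observations follow $Q$ up to error $n^{-\omega(1)}$. By (15) and Markov's inequality, applied pass by pass, the test performs a $2\tau$-run at $\theta$ except with probability $O(rn^k\delta/\tau)=o(1)$. Its output is then within $t/4+4/n+\delta<t/2$ of $m_{12}=J_{12}$. By (13), the guess is correct with probability $1-o(1)$.

*If $\zeta$ is a residue.* Now the $c_{i\alpha}$ are uniform residues, independent of the keys, $H$ and $j^*$. Condition on them and on $N$. Every $(\mathbf v,\mathbf d)$ has canonical roots. So step 3 extends to a fixed random map from all triples $(\mathbf y,\mathbf v,\mathbf d)$ to observations, and $R$ is a fixed function.

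Define an *ideal run* with the same circuits and the same shifts $U$. In pass $j$ it rounds the exact ratios obtained when $(\mathbf y,\mathbf v)$ follows $P_j$, the vector $\mathbf d$ is independent and uniform, and this fixed map is applied. The ideal run is independent of $j^*$ and $H$, so its guess is correct with probability $1/2$. Moreover, the functions it averages in pass $j$ depend on no keys of height $j$ or more.

Let $f$ be one of these functions, and let $\phi(\mathbf y,\mathbf v,\mathbf d)$ be the conditional expectation of $fe^R$ or of $e^R$. Then $|\phi|\le3$, and $\phi$ is independent of $H$. Given $\mathbf v$, the actual law of $\mathbf d$ has density

$$2^S\,\mathbf 1\{H(\mathbf d)\in\mathcal S(\mathbf v)\}\,/\,|\mathcal S(\mathbf v)|$$

with respect to the uniform law. Over random $H$, these $2^{2S}$ values are pairwise independent, with mean one and variance at most $2^S$. Making $\mathbf d$ uniform therefore changes the expectation of $\phi$ by $O(2^{-S/2})$ in mean. By Proposition 2, replacing $P_{j^*}$ by $P_j$ then changes it by $O(\delta)$ in mean.

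The denominators are at least $1/e$. Hence, for the functions of the ideal run, each sampled ratio is within $O(\delta)$ of the ideal ratio in mean. Two numbers at distance $\Delta$ are rounded differently with probability at most $\Delta/\tau+2^{-n}$. Considering the first pass at which the two runs differ, we see that they coincide except with probability $O(rn^k\delta/\tau)=o(1)$. So the guess is correct with probability $1/2+o(1)$.

The test has advantage $1/2-o(1)$ for infinitely many $V$, and its size is polynomial in $V$. This contradicts the assumption. ∎

For formulas built from analytic operations, the failure extends beyond the machines just constructed.

**Corollary 1** *In Theorem 1, suppose also that the output of the $0$-run is real-analytic on $\Theta_w$. Then, for large $n$, the estimator is inconsistent at Lebesgue-almost every $\theta\in\Theta_w$. In particular, there is no neighbourhood of $\theta=0$ on which it is consistent.*

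*Proof:* The output minus $m_{12}$ is analytic on the open convex set $\Theta_w$ and is not identically zero. Its zero set therefore has measure zero. ∎

## 5 Gradient algorithm and one-pass approximation

We next ask how much of Theorem 1 could be improved. The condition on $w$ cannot be lowered below one. For $w<1$, Dobrushin's condition makes Gibbs sampling mix rapidly, and maximum likelihood itself becomes a one-pass closed form in our wide sense, with the sampling done inside $g$.

For general $w$, two known ideas give upper bounds. Let $\mathbf z=(x_2,\dots,x_n,1)$ and $\boldsymbol\Sigma=E\mathbf z\mathbf z^T$. Write $\mathbf m=(m_{12},\dots,m_{1n},b_1)$, which lies in the $\ell_1$-ball $\mathcal B$ of radius $w$.

The first idea is gradient ascent on the pseudolikelihood of unit $1$ with a fixed preconditioner (Böhning and Lindsay, 1988). Starting from $\mathbf m^0=0$, put

$$\mathbf m^{j+1}=\Pi\Big(\mathbf m^j+\boldsymbol\Sigma^{-1}E\big\{\mathbf z\,(x_1-\tanh\mathbf z^T\mathbf m^j)\big\}\Big),\tag{20}$$

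where $\Pi$ projects onto $\mathcal B$ in the norm $\|\boldsymbol\Delta\|^2=\boldsymbol\Delta^T\boldsymbol\Sigma\boldsymbol\Delta$.

The second is to approximate the interaction screening objective of Vuffray et al. (2016) using low-order moments, following Jayakumar et al. (2026). With $e_k$ the Taylor polynomial of $\exp$ of degree $k$, minimize

$$F(\mathbf m')=E\,e_k(-x_1\mathbf z^T\mathbf m')\quad\text{over }\mathbf m'\in\mathcal B.\tag{21}$$

**Proposition 4** *On $\Theta_w$, $r$ steps of (20) give an $r$-pass closed form of bounded order, with asymptotic bias at most $w\cosh w\,(\tanh w)^{2r}$. For $k$ large depending on $w$, (21) gives a one-pass closed form of order $k+1$, with asymptotic bias at most $2e^{3w}w^k/k!$.*

*Proof:* By (3), the error in $m_{12}$ is at most $\cosh w$ times the error in the norm $\|\cdot\|$. Also $\boldsymbol\Sigma\succeq n^{-O(1)}\mathbf I$: the bound (3) controls the weights, and the mean of $\boldsymbol\Delta^T\mathbf z$ then controls the last coordinate.

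The expectation in (20) equals $\mathbf G(\mathbf m-\mathbf m^j)$ for a symmetric $\mathbf G$ with $\boldsymbol\Sigma/\cosh^2w\preceq\mathbf G\preceq\boldsymbol\Sigma$. The same holds for the difference between any two points of $\mathcal B$. So the update is a contraction with factor $\tanh^2w$ and fixed point $\mathbf m$, and $\|\mathbf m\|\le w$. Errors $\tau$ in the averages move each update by $n^{O(1)}\tau$, and these changes sum geometrically.

For large $k$ we have $e_k''\ge e^{-w}/2$ on $[-w,w]$. With $\exp$ in place of $e_k$, the gradient of (21) vanishes at $\mathbf m$. The error $\boldsymbol\Delta$ of the minimizer therefore satisfies

$$\tfrac12e^{-w}\|\boldsymbol\Delta\|^2\le|\boldsymbol\Delta^T\nabla F(\mathbf m)|\le\frac{e^ww^k}{k!}\|\boldsymbol\Delta\|.$$

Only moments of order at most $k+1$ occur. Errors $\tau$ in them change the entries of the gradient and Hessian by at most $e^w\tau$, so strong convexity gives stability. Both methods require only convex programs with polynomial condition numbers, which gives computability. ∎

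For one pass, Theorem 1 and Proposition 4 match. For fixed $w>1$ and large $k$, the least worst-case bias of a closed form of order $k$, in high dimension, is $k^{-\Theta(k)}$.

## 6 Connection to contrastive divergence

Hyvärinen (2006) identified the expected update of single-step contrastive divergence (Hinton, 2002) with the gradient of the pseudolikelihood. One might hope that longer chains, or better use of their output, would make a few updates sufficient.

Each expected batch update is one pass in the sense of (2). The function averaged is the expected change in the sufficient statistics along a chain started at $\mathbf x$, and simulation evaluates it to inverse-polynomial accuracy. This remains true for any efficient sampler, any polynomial chain length, and any preconditioner computed from polynomially many averages.

Theorem 1 therefore applies to every stable scheme of this kind, as well as to stable Newton schemes for the pseudolikelihood. For large $n$, after

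$$r\le\frac{\log\log n}{3\log\log\log n}$$

batch updates, the worst-case bias is still at least $\exp(-\sqrt{\log n})$. This exceeds every inverse polynomial in $n$. By Proposition 4, $O(\log n)$ updates suffice for any prescribed inverse-polynomial bias.

## 7 Conclusion

Assuming quadratic residuosity, fully visible Boltzmann machines of width greater than one have no stable and consistent closed-form estimator. The bias of linear response cannot be removed by choosing other statistics, or by adding a fixed number of corrections. The iteration needed to maximize the pseudolikelihood is thus a cost of consistency itself.

For one pass we determined the smallest possible bias up to a constant in the exponent. For many passes a gap remains, since the lower bound is roughly doubly exponential in $r$ and the upper bound is exponential. The theorem does not cover formulas with superpolynomial condition numbers, or formulas that are defined only at width at most one.
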